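# Near-Optimal Timetables for Claw-Free Conflicts and the Price of Room Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

A timetable splits a set of lectures into periods, each of which must be conflict-free and matchable into the rooms. For $k$ periods to suffice, the conflict graph must be $k$-colorable, and Hall's conditions must hold with $k$ copies of every room. We study how far these two conditions are from sufficient. We assume that every lecture may use every period and that the conflict graph is claw-free, as it is in the class–teacher model.

For every integer $q\ge1$, we show that $k+O(k/q+\log k)$ periods suffice once each room type with fewer than $q^2$ rooms receives $q$ spare rooms. The numbers of lectures and of room types play no role. The term $k/q$ is optimal up to a constant factor, already for two types. Hence, if every type has at least $m$ rooms and none are added, the worst-case ratio of the necessary number of periods to $k$ is $1+\Theta(1/\sqrt m)$ for large $k$. If $m$ exceeds a suitable constant times $k^5\log k$, then $k+1$ periods suffice. Given a $k$-coloring, these timetables can be computed in expected polynomial time.

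**Keywords:** timetabling; partial transversals; claw-free graphs; discrepancy

## 1 Introduction

Educational timetabling rests on two classical theorems. König's edge coloring theorem tells us how many periods are needed to keep teachers and classes free of clashes. Hall's theorem tells us which sets of lectures can be seated at the same time. Each settles its half of the problem exactly. In this paper we ask what is lost when both halves must be solved together.

Lach and Lübbecke [14] combine the two in an integer program which assigns lectures to periods only. Rooms enter through Hall's inequalities, which describe the partial transversal polytope, and are matched afterwards. Their model has the strongest possible room constraints for a single period. This leaves open how much its relaxation says about the existence of a whole timetable.

They also observe that real rooms come in *types*: their university has 345 rooms of about 50 types. With only one type, the two halves of the class–teacher problem do not interfere at all [9]. With several types they do. We show that the worst-case loss is governed by the number of rooms per type, and does not grow with the number of types.

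### 1.1 Our Contribution

We consider instances in which every lecture may use every period and the conflict graph is claw-free. We call an instance *$k$-admissible* if the conflicts alone, and the rooms alone, can each be accommodated in $k$ periods. Throughout, $k\ge2$.

Our main result is a trade-off between additional periods and additional rooms (Theorem 6). Fix an integer $q\ge1$, and give $q$ spare rooms to each type with fewer than $q^2$ rooms. Then every $k$-admissible instance has a timetable with $k+O(k/q+\log k)$ periods.

For even $k$, there are class–teacher instances with two types, each of more than $q^2$ rooms, which need $k+k/(10q)$ periods even with $q$ spare rooms per type (Theorem 8). So the trade-off is tight up to constant factors for $q\le k/\log k$. In the class–teacher model, this determines the asymptotic gap of the Lach–Lübbecke relaxation with clique constraints, measured in periods. It is $1+\Theta(1/\sqrt m)$ when every type has at least $m$ rooms.

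Our second result is that a single additional period suffices, with no spare rooms, once every type has at least a constant times $k^5\log k$ rooms (Theorem 7). For even $k$ this period cannot be saved, however large the types are.

Both upper bounds fail if we exclude only induced stars with four leaves instead of claws (Proposition 9). We also derive versions of the trade-off for rooms ordered by size, and for class–teacher instances with availabilities and preferences given per day.

### 1.2 Related Work

For identical rooms, de Werra settled the class–teacher model [9] and, more generally, claw-free conflict graphs [10]. For arbitrary rooms, greedy coloring gives $3k-2$ periods. In the class–teacher model, hypergraph edge coloring [16, 18] gives $(1+o(1))k$ periods under a small codegree assumption. This requires in particular that each teacher meets each class only $o(k)$ times. We make no such assumption.

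Balanced colorings of general graphs are the subject of the Hajnal–Szemerédi theorem, its weighted variants [5], and strong colorings [12]. These results use more colors than the maximum degree, which can be $2k-2$ here. Single matchings or stable sets which represent every class of a partition fairly are studied in [1]. We know of no earlier bound of the form $(1+O(1/\sqrt m))k$, or $k+1$, for an unrestricted number of room types.

Our proofs combine several known ideas.

- Merging matchings after cutting their alternating paths into short pieces is due to Arora, Frieze, and Kaplan [4]. It is developed further in [8], and applied to equi-$n$-squares in [7]. These papers decide the pieces at random, so the error grows with the load.
- Alon [2] breaks many cycles at once with an independent transversal.
- We decide the pieces by Beck–Fiala rounding [6], with recursive halving as in multicolor discrepancy [11].
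- Exact averaging in logarithmically many rounds of pairwise exchanges is known from work on consensus [19].

Our task is to color all lectures, including those that were cut out, with an error independent of the loads and of the number of types. For Theorem 7, the cuts of all rounds must in addition share one period.

## 2 The Model and Its Decomposition

### 2.1 Two Necessary Conditions

Let $\mathcal C$ be the set of lectures, each lasting one period. For $U\subseteq\mathcal C$, let $\Gamma(U)$ be the set of rooms eligible for at least one lecture in $U$. A *partial transversal* is a set of lectures which can be matched to distinct eligible rooms.

The rooms are partitioned into *types*, and rooms of one type are eligible for the same lectures. Type $i$ has $m_i\ge1$ rooms. A *spare room* is a further room of an existing type.

Two lectures are adjacent in the *conflict graph* $G$ if they must not be simultaneous. A *timetable* with $T$ periods is a partition of $\mathcal C$ into $T$ possibly empty sets, each of which is stable in $G$ and a partial transversal.

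The graph $G$ is *claw-free* if no vertex has three pairwise nonadjacent neighbors. In the *class–teacher model*, every lecture has one teacher and one class, and two lectures conflict when they share either. Such a conflict graph is claw-free. All logarithms are binary.

**Definition (Admissible instance)** An instance is *$k$-admissible* if $G$ is $k$-colorable and

$$|U|\le k\,|\Gamma(U)|\qquad\forall\,U\subseteq\mathcal C. \tag{1}$$

Every instance which has a timetable with $k$ periods is $k$-admissible.

In the class–teacher model, let $\mathcal Q$ consist of the lecture sets of the individual teachers and classes. The relaxation of the first stage in [14], with its conflict constraints strengthened to these cliques, asks for $x\ge0$ with

$$\sum_{t=1}^k x_{c,t}=1\quad\forall c,\qquad \sum_{c\in U}x_{c,t}\le|\Gamma(U)|\quad\forall U,t,\qquad \sum_{c\in Q}x_{c,t}\le1\quad\forall Q\in\mathcal Q,\ t. \tag{2}$$

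This system is feasible exactly when the instance is $k$-admissible. For one direction, sum over $t$ and apply König's theorem. For the other, take $x_{c,t}=1/k$.

### 2.2 Decomposition into Main and Spare Periods

Until the end of Section 3, we fix a $k$-admissible instance with claw-free $G$, and a partition of $\mathcal C$ into stable sets $V_1,\dots,V_k$. These are the *main periods*. We will exchange lectures among them, and move a few lectures to additional *spare periods*. For running times we may assume $k\le|\mathcal C|$, since otherwise each lecture can have its own period.

By (1) and Hall's theorem, we can give every lecture an eligible *home room* so that each room is the home of at most $k$ lectures. Let $E_i$ be the set of lectures whose home room has type $i$. Then

$$|E_i|\le k\,m_i. \tag{3}$$

A set containing at most $m_i$ lectures of each $E_i$ is a partial transversal.

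Let $G^+$ arise from $G$ by joining any two lectures with the same home room. Every stable set of $G^+$ can serve as a period, without spare rooms.

**Lemma 1 (Degrees)** *In $G$, every lecture has at most two neighbors in any stable set, and the union of two stable sets induces a disjoint union of paths and cycles. The maximum degree is at most $2k-2$ in $G$ and at most $3k-3$ in $G^+$.*

**Proof:** Three neighbors in a stable set would form a claw. This gives the first two assertions. Summing over the other $k-1$ color classes bounds the degree in $G$. The home room adds at most $k-1$ neighbors. □

**Lemma 2 (Eviction)** *Given disjoint sets of lectures, each of size at least $w\ge1$, we can select one lecture from each so that the selected lectures split into $\lceil18k/w\rceil$ stable sets of $G^+$.*

**Proof:** Take $s=\lceil18k/w\rceil$ disjoint copies of $G^+$. This graph has maximum degree less than $3k$. The copies of any one given set together contain at least $sw\ge18k\ge2e\cdot3k$ vertices. Lemma 14 selects one vertex from each such union, with no two selected vertices adjacent. Group the selected lectures by the copy they come from. □

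## 3 Balancing the Main Periods

### 3.1 Averaging along Chains

A *chain* of a pair $a,b$ of main periods is a component of $G[V_a\cup V_b]$. *Switching* a chain interchanges the periods $a$ and $b$ on it. Both periods remain stable.

Let $\mathcal A$ be a family of sets of lectures which we wish to spread evenly. The *weight* of a chain $K$ is $\sum_{A\in\mathcal A}|A\cap K|$.

We proceed in *rounds*. A round specifies some disjoint pairs of main periods. At its beginning we may delete lectures from the main periods and from the sets in $\mathcal A$. These deletions may depend on all earlier rounds. Then we switch some chains of the specified pairs. Put

$$L:=3\lfloor\log k\rfloor+1.$$

**Lemma 3 (Averaging)** *There is a list of at most $L$ rounds, depending only on $k$, with the following properties. Round $j$ has a width $d_j\in\{1,2,4,\dots\}$, and each width occurs at most four times. Suppose that, after the deletions of round $j$, all chains of its pairs have weight at most $\beta_j$. Then the switches can be chosen so that in the end*

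$$|A\cap V_t|\le\frac{|A^0|}{k}+\sum_j\frac{\beta_j}{d_j}\qquad\forall A\in\mathcal A,\ t=1,\dots,k, \tag{4}$$

*where $A^0$ denotes the set $A$ before any deletion.*

**Proof:** We first describe a single step. Take $d$ disjoint pairs $(a_1,b_1),\dots,(a_d,b_d)$ whose chains have weight at most $\beta$, and let $\lambda\in[0,1]$. Put $X=\bigcup_l V_{a_l}$ and $Y=\bigcup_l V_{b_l}$. Form a matrix with a row for every $A\in\mathcal A$, a column for every chain $K$ of these pairs, and entries

$$|A\cap K\cap Y|-|A\cap K\cap X|.$$

Its columns have $\ell_1$-norm at most $\beta$. Apply Lemma 13 to the vector with all coordinates $1-\lambda$, and switch the chains which are rounded to $1$. For every $A$, the resulting sets $X',Y'$ satisfy

$$\begin{aligned}|A\cap X'|&\le\lambda|A\cap X|+(1-\lambda)|A\cap Y|+\beta,\\ |A\cap Y'|&\le(1-\lambda)|A\cap X|+\lambda|A\cap Y|+\beta.\end{aligned} \tag{5}$$

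To follow the effect on one set $A$, write $y_t=|A\cap V_t|$. Deletions never increase a coordinate of $y$.

Next we describe a *pass* over a set $P$ of $p$ periods, where $p$ is a power of two. It has one round for each width $d=p/2,p/4,\dots,1$. Before the round of width $d$, the set $P$ is divided into groups of $2d$ periods; initially $P$ is the only group. We split every group into two halves, pair off the periods of the two halves, and apply (5) to each group with $\lambda=1/2$. The halves become the groups of the next round.

In round $j$, the new mean of $y$ over a half exceeds the old mean over its group by at most $\beta_j/d_j$. Let $M_P$ be the linear map which replaces the coordinates in $P$ by their mean and keeps the others. Then the whole pass gives

$$y^{\rm new}\le M_P\,y^{\rm old}+\Big(\sum_{j\text{ in the pass}}\beta_j/d_j\Big)\mathbf 1. \tag{6}$$

**Case I:** $k$ is a power of two. One pass over all periods proves (4).

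**Case II:** $k=p+r$, where $p$ is a power of two and $0<r<p$. We perform four operations:

1. a pass over $\{1,\dots,p\}$;
2. a pass over $\{r+1,\dots,k\}$;
3. one round of width $1$, applying (5) with $\lambda=r/k$ separately to each pair $(t,r+t)$, $t=1,\dots,r$;
4. another pass over $\{r+1,\dots,k\}$.

Each operation satisfies an inequality of the form (6) with a doubly stochastic matrix. Hence the error terms add up. It remains to check that the four matrices, applied in this order, send every vector with mean $\mu$ to $\mu\mathbf 1$.

After the first two matrices, the first $r$ coordinates have a common value $\xi$, and the last $p$ have a common value $\eta$. The sum is preserved, so $r\xi+p\eta=k\mu$. The third matrix turns each of the first $r$ coordinates into $(r\xi+p\eta)/k=\mu$. The others then sum to $p\mu$, and the fourth matrix makes them equal.

There are $3\log p+1=L$ rounds, and no width occurs more than four times. □

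For later use, the widths satisfy

$$\sum_j d_j^{-1}\le8,\qquad\sum_j d_j^{-1/2}\le\frac4{1-2^{-1/2}}<14. \tag{7}$$

### 3.2 Cutting the Chains

Lemma 3 is useful only if the chains are light. By Lemma 1 they are paths and cycles, so a few deletions make them short.

**Definition (Windows)** Suppose that some lectures are *marked*. List the marked lectures of a chain in their order along it. Divide the list into consecutive sets of exactly $w$ lectures, called *$w$-windows*, and a remainder of fewer than $w$ lectures.

**Lemma 4 (Cutting)** *If one lecture is deleted from every $w$-window of a chain, then each remaining component contains fewer than $3w$ marked lectures.*

**Proof:** The marked lectures of a component form an interval of the list, read cyclically if the chain is a cycle. This interval contains no whole window. So every window it meets contains one of its two ends. Thus it lies in the union of at most two windows and the remainder. □

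The error of a round is divided by its width. We can therefore afford longer windows in wider rounds, and longer windows need fewer spare periods. Windows of length proportional to $\sqrt{d_j}$ turn both costs into geometric series.

**Lemma 5 (Balanced periods)** *Suppose that every lecture lies in at most $h$ sets of $\mathcal A$, and let $w\ge1$ be an integer. Then $\mathcal C$ can be partitioned into stable sets $V_1,\dots,V_k$ of $G$ and at most $252k/w+L$ stable sets of $G^+$, such that*

$$|A\cap V_t|\le|A|/k+84hw\qquad\forall A\in\mathcal A,\ t=1,\dots,k.$$

**Proof:** We run the rounds of Lemma 3 with all lectures marked. In round $j$, put $w_j=\lceil w\sqrt{d_j}\,\rceil$, and form the $w_j$-windows of all chains of the pairs of this round. These windows are disjoint. By Lemma 2, we can move one lecture from each window to a total of at most $18k/(w\sqrt{d_j})+1$ new stable sets of $G^+$.

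By Lemma 4, the remaining chains have weight at most

$$\beta_j=3hw_j\le6hw\sqrt{d_j}.$$

By (7), we create at most $18\cdot14\,k/w+L$ stable sets of $G^+$ altogether, and the error in (4) is at most $6\cdot14\,hw$. □

**Theorem 6 (Spare periods against spare rooms)** *There is an absolute constant $C$ with the following property. Given a $k$-admissible instance with claw-free conflict graph and an integer $q\ge1$, add $q$ spare rooms to each type with fewer than $q^2$ rooms. Then there is a timetable with at most*

$$k+\frac{Ck}{q}+3\log k+2 \tag{8}$$

*periods. It can be computed from a $k$-coloring of $G$ in expected polynomial time.*

**Proof:** If $q<84$, we color $G^+$ greedily with at most $3k\le k+168k/q$ colors.

So let $q\ge84$. Apply Lemma 5 to the sets $E_i$, with $h=1$ and $w=\lfloor q/84\rfloor\ge q/168$. By (3),

$$|E_i\cap V_t|\le m_i+q\qquad\forall i,t.$$

This suffices for the types which received spare rooms.

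Now consider a type with $m_i\ge q^2$, and a main period with $|E_i\cap V_t|=m_i+v$, where $1\le v\le q$. Since $vq\le m_i$, we can choose $v$ disjoint subsets of size $q$ in $E_i\cap V_t$. Do this for all such pairs $i,t$. Apply Lemma 2 once to all these subsets, and move the selected lectures to $\lceil18k/q\rceil$ further spare periods. This removes exactly the excess.

Every main period is now stable and fits into the rooms. Every spare period is stable in $G^+$. The number of spare periods is at most

$$(252\cdot168+18)\,k/q+L+1,$$

which proves (8). Besides one bipartite matching computation, the construction uses polynomially many applications of Lemmas 13 and 14. □

### 3.3 A Single Spare Period

So far, every round has opened spare periods of its own. If all rounds must share one, a later chain may consist entirely of lectures in conflict with lectures evicted earlier. Such a chain cannot be cut.

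We therefore stop balancing a lecture as soon as it conflicts with the spare period. By claw-freeness, an evicted lecture has at most two neighbors in any final period, whatever switches happen later. This keeps the neglected load small enough to be repaired at the end.

**Theorem 7 (One spare period)** *There is an absolute constant $C'$ with the following property. Every $k$-admissible instance with claw-free conflict graph, in which each type has at least $C'k^5\log k$ rooms, has a timetable with $k+1$ periods and no spare rooms. It can be computed from a $k$-coloring of $G$ in expected polynomial time.*

**Proof:** Put $B=400k^3L$ and $w=12kB$. Since $L\le4\log k$, we can choose $C'$ so that

$$m_i\ge2400\,kw\qquad\forall i. \tag{9}$$

Let $N_i$ consist of $E_i$ and all its neighbors in $G$. By Lemma 1 and (3), we have $|N_i|\le2k^2m_i$, and every lecture lies in at most $2k-1$ of the sets $N_i$.

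Partition each $N_i$ into $\lceil|N_i|/B\rceil$ *blocks* of at most $B$ lectures. Let $G^*$ arise from $G$ by joining any two lectures in a common block. Its maximum degree is at most

$$2k-2+(2k-1)(B-1)<2kB.$$

*The rounds.* The spare period $S$ is initially empty. Call a lecture *free* if it is not in $S$ and has no $G$-neighbor in $S$. Let $A_i$ be the set of free lectures in $E_i$. It starts as $E_i$ and shrinks as $S$ grows.

We run the rounds of Lemma 3 for the sets $A_i$. In each round we mark the currently free lectures and form the $w$-windows of the chains of that round. Since $w\ge2e\cdot2kB$, Lemma 14 gives a stable set of $G^*$ with one lecture from each window. We move these lectures to $S$. They were free, so $S$ remains stable in $G$.

By Lemma 4, the remaining chains have weight at most $3w$. After the last round, (3), (4), and (7) give

$$|A_i\cap V_t|\le m_i+24w\le m_i+\frac{m_i}{100k}. \tag{10}$$

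*The neglected load.* Each round adds at most one lecture per block to $S$. Using $L\le w$ and (9), we get

$$|S\cap N_i|\le L\Big(\frac{2k^2m_i}{B}+1\Big)=\frac{m_i}{200k}+L\le\frac{m_i}{180k}. \tag{11}$$

Every non-free lecture of $E_i\cap V_t$ has a neighbor in $S\cap N_i$. Each member of $S$ has at most two neighbors in $V_t$. Hence $E_i\cap V_t$ contains at most $m_i/(90k)$ non-free lectures.

*The repair.* Suppose that $|E_i\cap V_t|=m_i+v$ with $v\ge1$. By (10) and the preceding bound,

$$22k\,v\le22\Big(\frac1{100}+\frac1{90}\Big)m_i<\frac{m_i}2.$$

At least $m_i-m_i/(90k)\ge m_i/2$ lectures of $E_i\cap V_t$ are free. So we can choose $v$ disjoint sets of $22k$ free lectures in $E_i\cap V_t$. Do this for all overloaded pairs $i,t$.

By (3), each $E_i$ can be split into at most $\lceil m_i/2\rceil$ groups of at most $2k$ lectures. Add to $G$ all edges inside these groups. The resulting graph has maximum degree less than $4k$, and $22k\ge2e\cdot4k$. By Lemma 14 it has a stable set with one lecture from each chosen set. Move these lectures to $S$.

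Now every main period contains at most $m_i$ lectures of $E_i$. The set $S$ is still stable, because the new lectures were free and are pairwise nonadjacent. By (11) and $E_i\subseteq N_i$,

$$|S\cap E_i|\le\frac{m_i}{180k}+\Big\lceil\frac{m_i}2\Big\rceil\le m_i.$$

Thus $V_1,\dots,V_k,S$ is a timetable. The running time follows as in Theorem 6. □

## 4 Lower Bounds

One family of instances shows that both the number $q$ of spare rooms and the threshold $q^2$ in Theorem 6 have the right order, in the range $q\le k/\log k$.

**Theorem 8 (Two room types)** *For every even $k\ge2$ and every integer $q\ge1$, there is a $k$-admissible class–teacher instance with two types of $q^2+2q$ rooms each, which needs at least $k+k/(10q)$ periods even after each type receives $q$ spare rooms.*

**Proof:** Arrange $4q$ teachers and $4q$ classes alternately on a cycle, and call its edges alternately *odd* and *even*. Each edge carries $k/2$ lectures of its teacher with its class. Lectures on odd edges need type 1, and those on even edges need type 2. Add $q^2$ *separate pairs*, each consisting of a new teacher and a new class with $k$ lectures of type 1.

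Every teacher and every class has $k$ lectures. There are $k(q^2+2q)$ lectures of type 1 and $2qk$ of type 2. So the instance is $k$-admissible.

Consider a timetable with $k+s$ periods which may use the spare rooms. Clearly $s\ge0$. The cycle has $4qk$ lectures, and a period contains at most $4q$ of them. Hence at most $4qs$ periods contain fewer than $4q$.

Each other period induces a perfect matching of the cycle, so it uses all odd edges or all even edges. At most $k/2$ periods use all even edges. Therefore at least $k/2-4qs$ periods use all odd edges.

In such a period, only $q^2+3q-4q=q^2-q$ rooms of type 1 remain. So at least $q$ separate pairs are idle. On the other hand, each separate pair is idle in exactly $s$ periods. It follows that

$$q\,(k/2-4qs)\le q^2s,$$

that is, $s\ge k/(10q)$. □

Next we show that the hypothesis on the conflict graph cannot be weakened to the next larger star.

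**Proposition 9 (Three curricula per lecture)** *For every even $k\ge2$ and for arbitrarily large $m$, there is a $k$-admissible instance with two types of $m$ rooms each and no induced $K_{1,4}$ in its conflict graph, which needs at least $144k/143$ periods even after each type receives $m/2$ spare rooms.*

**Proof:** There are cubic bipartite graphs with sides $X,Y$ of arbitrarily large size $n$, divisible by four, whose second largest eigenvalue is at most $2\sqrt2$ [15]. By Tanner's bound [20], a set of $z$ vertices in $X$ has at least $9z/(8+z/n)$ neighbors. For $z\le3n/4$, this is at least $36z/35$.

Replace each vertex by $k/2$ lectures. For each edge, let the lectures at its two ends form a curriculum, so that they conflict pairwise. Every lecture belongs to three curricula, which excludes an induced $K_{1,4}$. Lectures from $X$ need type 1, lectures from $Y$ need type 2, and $m=n/2$. The instance is $k$-admissible.

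With the spare rooms, a period contains at most $3n/4$ lectures of each type. If it contains $z$ lectures of type 1, its size is at most

$$\min\Big\{z+\frac{3n}4,\ n-\frac z{35}\Big\}\le\frac1{36}\Big(z+\frac{3n}4\Big)+\frac{35}{36}\Big(n-\frac z{35}\Big)=\frac{143}{144}\,n.$$

There are $kn$ lectures in total, and the bound follows. □

## 5 Consequences

Let $T(k,m)$ be the largest number of periods needed, without spare rooms, by a $k$-admissible instance with claw-free conflict graph in which every type has at least $m$ rooms.

**Corollary 10 (The price of room types)** *For even $k\ge2$ and all $m\ge1$,*

$$k+\frac{k}{10\lceil\sqrt m\,\rceil}\ \le\ T(k,m)\ \le\ k+\frac{Ck}{\lfloor\sqrt m\rfloor}+3\log k+2.$$

*Moreover, $T(k,m)=k+1$ if $m\ge C'k^5\log k$. The same statements hold within the class–teacher model.*

**Proof:** Apply Theorem 8 with $q=\lceil\sqrt m\,\rceil$, Theorem 6 with $q=\lfloor\sqrt m\rfloor$, and Theorem 7. □

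Since $T(k,m)$ is nondecreasing in $k$, we obtain $T(k,m)/k=1+\Theta(1/\sqrt m)$ for all $k$ which are large in terms of $m$.

In the class–teacher model, the least admissible $k$ and a $k$-coloring can be found in polynomial time, and this $k$ is a lower bound on the optimum. So the upper bounds are also approximation guarantees for minimizing the number of periods.

When there are many small types, spare rooms for each of them are expensive. If rooms differ only in size, far fewer are needed.

**Corollary 11 (Rooms ordered by size)** *Consider a $k$-admissible instance with claw-free conflict graph and types $1,\dots,\rho$. Suppose that a lecture eligible for one type is eligible for all higher types. Let $h=\lceil\log\rho\rceil+1$. For every integer $q\ge1$, the number of periods in (8) suffices with $h^2q$ spare rooms of type $\rho$ and no others.*

**Proof:** For $q<84$, color $G^+$ greedily. Otherwise let $\mathcal A$ consist of the sets $\bigcup_{i\in I}E_i$, where $I$ ranges over the dyadic intervals of $\{1,\dots,2^{h-1}\}$ and $E_i=\emptyset$ for $i>\rho$. Each lecture lies in $h$ of these sets. Each set $E_i\cup\dots\cup E_\rho$ is a disjoint union of at most $h$ of them. Lemma 5 with $w=\lfloor q/84\rfloor$ gives

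$$|V_t\cap(E_i\cup\dots\cup E_\rho)|\le m_i+\dots+m_\rho+h^2q.$$

Let $\emptyset\ne U\subseteq V_t$, and let $i$ be the lowest type of a home room of a lecture in $U$. Then $\Gamma(U)$ contains all rooms of types $i,\dots,\rho$, including the spare ones. Thus Hall's conditions hold in every main period. □

Finally, we can respect availabilities and preferences, provided that they refer to days instead of individual periods.

**Corollary 12 (Preferences by day)** *Consider the class–teacher model with a week divided into days of $k$ periods each. Every lecture has a set of eligible days and a cost for each of them. Suppose that a feasible timetable exists, and let $q\ge1$ be an integer. In expected polynomial time we can find a timetable which respects the eligible days and costs at most the optimum of the original instance. It uses $k+O(k/q+\log k)$ periods per day, and $q$ spare rooms for each type with fewer than $q^2$ rooms.*

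**Proof:** Take all eligible triples (lecture, day, type). The sets containing exactly one triple per lecture are the bases of a partition matroid. For each day, impose the upper bound $k$ on the triples of each teacher and each class, and the upper bound $km_i$ on those of type $i$. An optimal timetable gives a basis obeying all bounds, and every triple occurs in three bounds.

Lemma 15 yields a basis of no larger cost which exceeds each bound by at most two. Since $km_i+2\le(k+2)m_i$, the lectures of each day form a $(k+2)$-admissible instance. Apply Theorem 6 to each day. □

## 6 Discussion

For claw-free conflicts and unrestricted periods, checking conflicts and rooms separately is almost enough as soon as rooms come in large types. The constants in our proofs are far too large for the bounds to be used directly at a real university, and we have not tried to optimize them.

Two quantitative gaps remain. First, we do not know whether the term $3\log k$ in (8) can be replaced by a constant. This affects the order of the number of spare periods only when $q$ exceeds $k/\log k$. Second, for even $k$, the number of rooms per type which guarantees $k+1$ periods lies between $\Omega(k^2)$, by Theorem 8, and $O(k^5\log k)$.

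Our switches may move a lecture to any main period. Availabilities for individual periods, as allowed in [14], are therefore not covered. For general curricula, Proposition 9 shows that the two necessary conditions can miss a constant fraction of the periods, however large the room types are.

## A Auxiliary Results

All three lemmas are known. We state them in the form used above, and recall the short proofs of the first two.

**Lemma 13 (Beck and Fiala [6])** *Let $M$ be a rational matrix with $n$ columns, each of $\ell_1$-norm at most $\beta$, and let $x\in[0,1]^n$ be rational. In polynomial time one can find $z\in\{0,1\}^n$ with $\|M(z-x)\|_\infty\le\beta$.*

**Proof:** Call a coordinate *floating* if it lies strictly between $0$ and $1$. Call a row *heavy* if the absolute values of its entries in floating columns sum to more than $\beta$.

While some coordinate floats, there are fewer heavy rows than floating coordinates. We can therefore move the floating coordinates, keeping the values of all heavy rows fixed, until one more coordinate reaches $0$ or $1$. Once a row is not heavy, it never becomes heavy again, and all later moves together change its value by at most $\beta$. □

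**Lemma 14 (Independent transversals [2, 3, 17])** *Let $H$ be a graph of maximum degree at most $D$, where $D\ge1$. Given disjoint vertex sets, each of size at least $2eD$, there is a stable set consisting of one vertex from each. It can be found in expected polynomial time.*

**Proof:** Shrink the sets to size $u=\lceil2eD\rceil$, and choose one vertex from each, uniformly and independently. For every edge between two different sets, both ends are chosen with probability $u^{-2}$. This event shares a random choice with fewer than $2uD$ other such events. Since $e\cdot u^{-2}\cdot2uD\le1$, the Lovász local lemma shows that all these events can be avoided. The algorithm of Moser and Tardos [17] finds such a choice. □

**Lemma 15 (Király, Lau, and Singh [13])** *Consider a matroid with costs on its elements, and a family of subsets $F$ of its ground set with integer upper bounds $g(F)$. Suppose that each element lies in at most $\delta$ of these subsets, and that some basis contains at most $g(F)$ elements of every $F$. In polynomial time one can find a basis which costs no more than the cheapest such basis and contains at most $g(F)+\delta-1$ elements of every $F$.*
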